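# On split common fixed point problems without strong quasi-nonexpansiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kraikaew and Saejung proved that a Halpern-type iteration converges strongly to the nearest solution of a consistent split common fixed point problem, provided that $U$ is strongly quasi-nonexpansive, $T$ is quasi-nonexpansive, and $I-U$, $I-T$ are demiclosed at zero. We obtain this conclusion, for the same iteration and parameters, from a strictly weaker hypothesis called transience. Suppose that $U$ is nonexpansive, that $T$ is as above, and that one of the following holds: $I-T$ satisfies an approximate monotonicity inequality, $U$ is affine, or $U$ acts on a finite dimensional space. Then transience is also necessary for convergence with all anchors and weights, and it is equivalent to weak convergence of the unanchored iteration from every starting point. In particular, for a nonexpansive operator with a fixed point on a Hilbert space, Halpern's iteration converges strongly to the nearest fixed point for all anchors and all vanishing nonsummable weights if and only if all Picard orbits converge weakly. This is a nonlinear counterpart of the Blum–Hanson theorem.

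*Keywords:* Split common fixed point problem; Halpern's iteration; Blum–Hanson theorem; Split variational inequality problem; Split null point problem

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator, and put $L=\|A^*A\|$. Given closed convex sets $C\subset\mathcal H_1$ and $Q\subset \mathcal H_2$, the *split feasibility problem* of Censor and Elfving [7] asks for $x\in C$ with $Ax\in Q$. Its standard method of solution is Byrne's $CQ$ algorithm [5]. Censor and Segal [8] replaced the two sets by the fixed point sets of operators $U:\mathcal H_1\to\mathcal H_1$ and $T:\mathcal H_2\to\mathcal H_2$. The resulting *split common fixed point problem* (SCFP) has the solution set
$$\Gamma:=\{x\in\operatorname{Fix}(U):Ax\in\operatorname{Fix}(T)\}.$$
For directed operators in finite dimensions, they solved it by iterating
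$$S:=UW,\qquad\text{where}\quad W:=I+\gamma A^*(T-I)A. \tag{1}$$

Moudafi [15] proved weak convergence of a relaxed scheme for quasi-nonexpansive operators. Kraikaew and Saejung obtained strong convergence by adding an anchor. To state their result, call a sequence $\{\alpha_n\}\subset\,]0,1[$ *admissible* if $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Theorem 1.1** ([13, Theorem 3.2]). *Assume that $U$ is strongly quasi-nonexpansive, $T$ is quasi-nonexpansive, $I-U$ and $I-T$ are demiclosed at zero, $\Gamma\ne\emptyset$, and $\gamma\in\,]0,1/L[$. For every $x_0\in\mathcal H_1$ and every admissible $\{\alpha_n\}$, the sequence*
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Sx_n \tag{2}$$
*converges strongly to $P_\Gamma x_0$.*

Later work includes hybrid steepest descent methods [6], and methods for demicontractive [3] and quasi-pseudocontractive [21] operators. In these results the operators are either strongly quasi-nonexpansive already or are modified, for instance by relaxation, before they are applied. We ask for which operators the iteration (2) itself converges.

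When $T=I$, this is an old question about Halpern's iteration [11]. Wittmann [20] proved convergence for every nonexpansive operator with a fixed point, under an additional condition on the weights. Admissibility alone is not enough; see Suzuki [19]. It is known to be enough in two rather different situations.

- The operator is averaged (Chidume and Chidume [9], Suzuki [18]) or, more generally, strongly quasi-nonexpansive with the demiclosedness property (Saejung [17]).
- The operator is linear and nonexpansive, and its powers converge weakly. The iterates (2) are then weighted averages of an orbit. Their strong convergence follows from the Hilbert space forms [1,10,12] of the Blum–Hanson theorem [2].

Neither situation contains the other. For example, the shift on $\ell^2$ has weakly convergent powers and is not strongly quasi-nonexpansive.

We introduce a condition on $S$, called transience, which covers both situations and yields the conclusion of Theorem 1.1 (Theorems 3.1 and 3.2). Our main point is that this condition is exact when $U$ is nonexpansive. Keep the assumptions of Theorem 1.1 on $T$, $\Gamma$ and $\gamma$, and suppose that $T$ is tame (Definition 2.1), or $U$ is affine, or $\dim\mathcal H_1<\infty$. Theorem 3.3 then says:

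*The iteration (2) converges strongly to $P_\Gamma x_0$ for all anchors and all admissible weights if and only if $\{S^nx\}$ converges weakly for every $x$.*

Both statements hold whenever the orbits of $U$ converge weakly. Tame operators include the nonexpansive operators and the extragradient operators of monotone Lipschitz maps. To our knowledge, the equivalence is new even for $T=I$. It fails if $U$ is only quasi-nonexpansive (Example 3.9). We do not know whether it holds for nonexpansive $U$ when none of the three additional conditions is assumed.

## 2. Definitions and preliminaries

In this section $\mathcal H$ is a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto a nonempty closed convex set $C$.

**Definition 2.1.** We call $T:\mathcal H\to\mathcal H$

- *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
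- *quasi-nonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathcal H$, $p\in\operatorname{Fix}(T)$;
- *strongly quasi-nonexpansive* if it is quasi-nonexpansive and $x_n-Tx_n\to0$ for every bounded $\{x_n\}$ such that $\|x_n-p\|-\|Tx_n-p\|\to0$ for some $p\in\operatorname{Fix}(T)$;
- *tame* if for each bounded set $D$ there is $c\geq0$ such that, for all $x,y\in D$,
$$\langle (I-T)x-(I-T)y,x-y\rangle\ge-c\big(\|x-Tx\|^2+\|y-Ty\|^2\big).$$

We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

If $T$ is quasi-nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex, and
$$\langle x-Tx,x-p\rangle\ge\tfrac12\|x-Tx\|^2\qquad(x\in\mathcal H,\ p\in\operatorname{Fix}(T)). \tag{3}$$
We also use Opial's lemma [16]: if $F\ne\emptyset$, $\lim_n\|x_n-p\|$ exists for each $p\in F$, and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.

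**Definition 2.2.** Let $S:\mathcal H\to\mathcal H$ be quasi-nonexpansive and let $r>0$. An *$r$-chain* of $S$ is a sequence $y=\{y_k\}_{k\ge0}$ with
$$\|y_0\|\le r,\qquad \sum_{k=0}^\infty\|y_{k+1}-Sy_k\|\le r.$$
We call $S$ *transient* if, for each $r>0$ and each weakly closed set $E$ disjoint from $\operatorname{Fix}(S)$, there is $N$ such that $\#\{k:y_k\in E\}\le N$ for every $r$-chain $y$.

**Proposition 2.3.** *An operator $T$ is tame in each of the following cases:*

(a) *there is $c\ge0$ such that $\|Tx-Ty\|^2\le\|x-y\|^2+c\|x-Tx\|\|y-Ty\|$ for all $x,y$, as holds when $T$ is nonexpansive;*

(b) *$T$ is quasi-nonexpansive, and on each bounded set $\operatorname{dist}(x,\operatorname{Fix}(T))\le c\|x-Tx\|$ for some $c$.*

**Proof.** Put $u=x-Tx$ and $v=y-Ty$. Part (a) follows from
$$\|Tx-Ty\|^2=\|x-y\|^2-2\langle u-v,x-y\rangle+\|u-v\|^2.$$
In case (b), inequality (3) with $p=P_{\operatorname{Fix}(T)}y$ gives $\langle u,x-y\rangle\ge\langle u,p-y\rangle\ge-c\|u\|\|v\|$. Interchange $x$ and $y$ and add. $\square$

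Every bounded family in $\mathcal H$ has a weak limit along any ultrafilter on its index set. The next standard observation lets us apply sequential hypotheses to such limits.

**Lemma 2.4.** *Suppose that, along an ultrafilter, a bounded family $\{z_i\}$ has weak limit $a$ and a family of numbers $c_i\ge0$ has limit $0$. Then there is a sequence of indices $i_n$ with $z_{i_n}\rightharpoonup a$ and $c_{i_n}\to0$.*

**Proof.** Choose $i_n$ inductively so that $c_{i_n}<1/n$ and $|\langle z_{i_n}-a,z_{i_l}-a\rangle|<1/n$ for all $l<n$. The bounded sequence $\{z_{i_n}-a\}$ is weakly null in its closed linear span, and hence in $\mathcal H$. $\square$

We say that a sequence $\{b_m\}_{m\geq 0}$ has *vanishing averages* if
$$\lim_{N\to\infty}\ \sup_{\#J=N}\Big\|\frac1N\sum_{m\in J}b_m\Big\|=0.$$
Part (a) below is the counting argument behind the Blum–Hanson theorem.

**Lemma 2.5.** *A bounded sequence $\{b_m\}\subset\mathcal H$ has vanishing averages in each of the following cases:*

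(a) *for every $\varepsilon>0$ there is an integer $D\geq1$ such that $|\langle b_i,b_j\rangle|\le\varepsilon$ whenever $i\ge D$ and $j\ge i+D$;*

(b) *$b_m\rightharpoonup0$, and there is a symmetric kernel $G$ with $G(m+1,l+1)=G(m,l)$ such that*
$$\Big\|\sum_m t_mb_m\Big\|^2\le\sum_{m,l}t_mt_lG(m,l)$$
*for all finitely supported real sequences $\{t_m\}$.*

**Proof.** (a) If $\#J=N$, at most $4DN$ pairs $(i,j)\in J^2$ satisfy $\min(i,j)<D$ or $|i-j|<D$. So the squared norm of the average is at most $\varepsilon+4D\sup_m\|b_m\|^2/N$.

(b) The kernel $G$ is positive semidefinite. Hence there are a Hilbert space $\mathcal K$ and vectors $\xi_m$, with dense linear span, such that $\langle\xi_m,\xi_l\rangle=G(m,l)$. The rules $V\xi_m=\xi_{m+1}$ and $B\xi_m=b_m$ define a linear isometry $V:\mathcal K\to\mathcal K$ and a linear operator $B:\mathcal K\to\mathcal H$ with $\|B\|\le1$. Put
$$\mathcal K_0:=\{\eta\in\mathcal K:(V^*)^m\eta\rightharpoonup0\}.$$
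This closed subspace is invariant under $V^*$. It is also invariant under $V$, since $V^*V=I$. Thus the orthogonal projection $P$ onto $\mathcal K_0$ commutes with $V$.

For $h\in\mathcal H$ and fixed $l$,
$$\langle\xi_l,(V^*)^mB^*h\rangle=\langle b_{l+m},h\rangle\to0.$$
Hence $B^*h\in\mathcal K_0$, and so $B=BP$. With $\eta=P\xi_0$ we get $b_m=BV^m\eta$. Finally,
$$\langle V^i\eta,V^j\eta\rangle=\langle (V^*)^{j-i}\eta,\eta\rangle\to0\quad\text{as } j-i\to\infty.$$
By (a), $\{V^m\eta\}$ has vanishing averages, and so does its image under $B$. $\square$

## 3. Main results

We begin with a convergence theorem for a single operator. It takes the place of the theorem of Saejung [17] on which Theorem 1.1 rests.

**Theorem 3.1.** *Let $S:\mathcal H\to\mathcal H$ be quasi-nonexpansive and transient. For every $x_0$ and every admissible $\{\alpha_n\}$, the sequence (2) converges strongly to $P_{\operatorname{Fix}(S)}x_0$. Moreover, every orbit $\{S^nx\}$ converges weakly to a fixed point of $S$.*

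**Proof.** Put $F=\operatorname{Fix}(S)$, $p=P_Fx_0$ and $d=\|x_0-p\|$. By induction, $\|Sx_n-p\|\le\|x_n-p\|\le d$. Hence $\|x_{n+1}-Sx_n\|\le2d\alpha_n$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle x_0-p,x_{n+1}-p\rangle.$$
Fix $\varepsilon>0$. The set $E=\{x:\langle x_0-p,x-p\rangle\ge\varepsilon\}$ is weakly closed and disjoint from $F$. For $t_n=\max\{\|x_n-p\|^2-2\varepsilon,0\}$ we obtain
$$t_{n+1}\le(1-\alpha_n)t_n+2d^2\alpha_n\mathbf 1_E(x_{n+1}). \tag{4}$$

Divide the indices into consecutive blocks $I_j=\{n_j,\dots,n_{j+1}-1\}$ with $1\le\sum_{n\in I_j}\alpha_n\le2$. The points $x_{n_j},\dots,x_{n_{j+1}}$, continued by exact iteration of $S$, form an $r$-chain with $r=\|p\|+4d+1$. So there is $N$, independent of $j$, such that $x_{n+1}\in E$ for at most $N$ indices $n\in I_j$. Put $\beta_j=2d^2N\max_{n\in I_j}\alpha_n$. Then $\beta_j\to0$, and (4) yields
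$$t_{n_{j+1}}\le e^{-1}t_{n_j}+\beta_j,\qquad t_n\le t_{n_j}+\beta_j\quad(n\in I_j).$$
Thus $t_n\to0$. Since $\varepsilon$ is arbitrary, $x_n\to p$.

If an orbit had a weak cluster point $w\notin F$, it would visit the closed half-space
$$\{x:\langle w-P_Fw,x-P_Fw\rangle\ge\tfrac12\|w-P_Fw\|^2\}$$
infinitely often. This half-space is disjoint from $F$, so transience excludes this. Opial's lemma gives the last assertion. $\square$

### 3.1. The split common fixed point problem

In this subsection $S$ and $W$ are given by (1), and we assume:

**(H)** $U$ and $T$ are quasi-nonexpansive, $I-T$ is demiclosed at zero, $\Gamma\ne\emptyset$, and $\gamma\in\,]0,1/L[$.

Then $S$ is quasi-nonexpansive with $\operatorname{Fix}(S)=\Gamma$, by Lemma 3.5 below. Some of the results also require:

**(N)** $U$ is nonexpansive, and at least one of the following holds: $T$ is tame; $U$ is affine; $\dim\mathcal H_1<\infty$.

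In particular, (N) holds whenever $U$ and $T$ are both nonexpansive.

**Theorem 3.2.** *Assume (H) and one of the following conditions:*

(a) *$U$ is strongly quasi-nonexpansive and $I-U$ is demiclosed at zero;*

(b) *(N) holds and $\{U^nx\}$ converges weakly for every $x\in\mathcal H_1$.*

*Then $S$ is transient. Consequently, for every $x_0$ and every admissible $\{\alpha_n\}$, the sequence*
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)U\big(x_n+\gamma A^*(T-I)Ax_n\big)$$
*converges strongly to $P_\Gamma x_0$.*

Case (a) shows that Theorem 3.1 contains Theorem 1.1. Under (N) we have a complete characterization.

**Theorem 3.3.** *Assume (H) and (N). The following are equivalent:*

(a) *for every $x_0$ and every admissible $\{\alpha_n\}$, the sequence (2) converges strongly to $P_\Gamma x_0$;*

(b) *$\{S^nx\}$ converges weakly for every $x\in\mathcal H_1$;*

(c) *$S$ is transient.*

Taking $\mathcal H_2=\mathcal H_1$ and $A=T=I$ gives the following special case.

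**Corollary 3.4.** *Let $U:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point. The iteration $x_{n+1}=\alpha_nx_0+(1-\alpha_n)Ux_n$ converges strongly to $P_{\operatorname{Fix}(U)}x_0$ for every $x_0$ and every admissible $\{\alpha_n\}$ if and only if $\{U^nx\}$ converges weakly for every $x$.*

We need three lemmas. The first is essentially [13, Corollary 3.4].

**Lemma 3.5.** *Assume (H). If $Az\in\operatorname{Fix}(T)$, then for all $x$,*
$$\|Wx-z\|^2\le\|x-z\|^2-\gamma(1-\gamma L)\|(T-I)Ax\|^2. \tag{5}$$
*The operator $S$ is quasi-nonexpansive and $\operatorname{Fix}(S)=\Gamma$.*

**Proof.** With $u=(I-T)Ax$, we have
$$\|Wx-z\|^2\le\|x-z\|^2-2\gamma\langle u,Ax-Az\rangle+\gamma^2L\|u\|^2.$$
So (5) follows from (3). For $p\in\Gamma$ we have $Sp=p$ and $\|Sx-p\|\le\|Wx-p\|\le\|x-p\|$. If $Sx=x$, then (5) forces $u=0$. Hence $Wx=x$ and $Ux=x$. $\square$

The other two lemmas describe what happens when transience fails. **Assume (H), and suppose that $S$ is not transient.** Fix $r>0$ and a weakly closed set $E$, disjoint from $\Gamma$, which witness this failure. Let
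$$\mathcal I:=\{(y,k):y\text{ is an $r$-chain and }y_k\in E\}.$$
Call $\mathcal J\subset\mathcal I$ *small* if $\sup_y\#\{k:(y,k)\in\mathcal J\}<\infty$. Subsets and finite unions of small sets are small, and $\mathcal I$ is not small. Hence there is an ultrafilter $\mathcal F$ on $\mathcal I$ containing the complement of every small set. We write $\operatorname{Lim}$ for limits in the variable $(y,k)$ along $\mathcal F$. This ultrafilter has two properties.

**(F1)** If $\mathcal J\in\mathcal F$, then for every $N$ there is a single chain $y$ with $(y,k)\in\mathcal J$ for at least $N$ values of $k$.

**(F2)** If the numbers $c_k(y)\ge0$ are *uniformly summable*, meaning that $\sup_y\sum_kc_k(y)<\infty$, then $\operatorname{Lim}c_{k+m}(y)=0$ for each $m\ge0$.

Indeed, (F1) says that no member of $\mathcal F$ is small. Property (F2) holds because $\{(y,k)\in\mathcal I:c_{k+m}(y)>\varepsilon\}$ is small for each $\varepsilon>0$.

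For $p\in\Gamma$, every $r$-chain satisfies $\|y_k-p\|\le2r+\|p\|$. So all the points $y_k$, $Wy_k$ and $Sy_k$ lie in one ball. For $m\ge0$, let $a_m$ be the weak limit of $y_{k+m}$ along $\mathcal F$, and put
$$\varphi_m(z):=\operatorname{Lim}\|y_{k+m}-z\|^2=\|z-a_m\|^2+\theta_m,\qquad \theta_m:=\operatorname{Lim}\|y_{k+m}-a_m\|^2. \tag{6}$$
The sequence $\{a_m\}$ is bounded. For a chain $y$ and $q\in\Gamma$, write
$$e_k=\|y_{k+1}-Sy_k\|,\qquad\rho_k=\|(T-I)Ay_k\|,\qquad d_k(q)=\|y_k-q\|^2-\|Sy_k-q\|^2.$$
Below, $M$ denotes constants that depend neither on the chain nor on $k$.

**Lemma 3.6.** *In this situation the following hold.*

(a) *For each $q\in\Gamma$, the numbers $e_k$, $\rho_k^2$ and $d_k(q)$ are uniformly summable, and $\varphi_m(q)$ does not depend on $m$.*

(b) *We have $a_0\notin\Gamma$, and $Aa_m\in\operatorname{Fix}(T)$ for all $m$.*

(c) *Suppose that $U$ is nonexpansive, and let $R$ be either $U$ or $S$. Then*
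$$\varphi_{m+1}(Rz)\le\varphi_m(z)\qquad(z\in\mathcal H_1,\ m\geq0), \tag{7}$$
*and there are numbers $\varepsilon_m\to0$ such that*
$$\|R^la_m-a_{m+l}\|\le\varepsilon_m\qquad(l,m\ge0). \tag{8}$$
*If all orbits of $R$ converge weakly, so does $\{a_m\}$.*

**Proof.** (a) By definition, $\sum_k e_k\le r$. Boundedness gives
$$\big|\,\|y_k-q\|^2-\|y_{k+1}-q\|^2-d_k(q)\big|\le Me_k. \tag{9}$$
Since $d_k(q)\geq 0$, telescoping shows that $d_k(q)$ is uniformly summable. By (5), $d_k(q)\ge\gamma(1-\gamma L)\rho_k^2$, so the same is true of $\rho_k^2$. Now (9) and (F2) give $\varphi_{m+1}(q)=\varphi_m(q)$.

(b) Since $E$ is weakly closed, $a_0\in E$. Along $\mathcal F$, the vectors $Ay_{k+m}$ converge weakly to $Aa_m$, and $\rho_{k+m}\to0$. Lemma 2.4 and demiclosedness give $Aa_m\in\operatorname{Fix}(T)$.

(c) We have
$$\|y_{k+m+1}-Uz\|\le e_{k+m}+\gamma\|A\|\rho_{k+m}+\|y_{k+m}-z\|.$$
Taking limits proves (7) for $R=U$. By (b), (5) and (6), $\varphi_m(Wz)\le\varphi_m(z)$, which gives (7) for $R=S$.

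Iterating (7) from $z=a_m$, we obtain
$$\|R^la_m-a_{m+l}\|^2\le\theta_m-\theta_{m+l}.$$
Thus $\{\theta_m\}$ is nonincreasing, and (8) holds with $\varepsilon_m^2=\theta_m-\lim_j\theta_j$. Suppose that $\{R^la_m\}_l$ converges weakly for each $m$. Every weak cluster point of $\{a_j\}$ is then within $\varepsilon_m$ of its limit. Any two such cluster points are therefore within $2\varepsilon_m$ of each other for all $m$, so they coincide. $\square$

The next lemma is the heart of the proof. Each of many suitably chosen visits of a chain to $E$ forces a later point of the chain to be correlated with a different term of $\{a_m\}$. If $\{a_m\}$ converged weakly, this would contradict Lemma 2.5. The use of distances at a fixed time lag is familiar from nonlinear ergodic theory; see, for example, [4].

**Lemma 3.7.** *Assume in addition (N). Then $\{a_m\}$ does not converge weakly, and it has a weak cluster point outside $\Gamma$.*

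**Proof.** *Step 1: it suffices to exclude $a_m\rightharpoonup q\in\Gamma$.*

Suppose that $a_m\rightharpoonup q$ for some $q$. Then $Aq\in\operatorname{Fix}(T)$, since this set is weakly closed. By (6) and (7),
$$\varphi_m(q)-\varphi_{m+1}(q)\ge\|q-Uq\|^2+2\langle a_{m+1}-q,q-Uq\rangle.$$
The right side tends to $\|q-Uq\|^2$. As $\varphi_m(q)\ge0$ for all $m$, we get $Uq=q$. So $q\in\Gamma$.

Suppose instead that all weak cluster points of $\{a_m\}$ lie in $\Gamma$. If $q,q'$ are two of them, then $\langle a_m,q-q'\rangle$ is constant by Lemma 3.6(a). Hence $q=q'$, and again $\{a_m\}$ converges weakly to a point of $\Gamma$.

Assume from now on that $a_m\rightharpoonup q\in\Gamma$. Put $b_m=a_m-q$, and let $\tau$ be the common value of the numbers $\varphi_m(q)$. Then $b_m\rightharpoonup0$, $b_0\ne0$, and
$$\varphi_m(z)=\tau+\|z-q\|^2-2\langle z-q,b_m\rangle. \tag{10}$$

*Step 2: $\{b_m\}$ has vanishing averages.*

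If $\dim\mathcal H_1<\infty$, then $b_m\to0$ and the claim is clear.

Suppose that $T$ is tame. Let $x,x'$ range over a bounded set, and put $u=(I-T)Ax$, $u'=(I-T)Ax'$. Then
$$\begin{aligned}\|Wx-Wx'\|^2&=\|x-x'\|^2-2\gamma\langle u-u',Ax-Ax'\rangle+\gamma^2\|A^*(u-u')\|^2\\&\le\|x-x'\|^2+M(\|u\|^2+\|u'\|^2).\end{aligned}$$
Fix $l\ge1$ and put $s_k=\|y_{k+l}-y_k\|^2$. Since $U$ is nonexpansive,
$$s_{k+1}\le s_k+M(\rho_k^2+\rho_{k+l}^2+e_k+e_{k+l}).$$
So the positive parts of the increments of $\{s_k\}$ are uniformly summable. The numbers $s_k$ are uniformly bounded, so $|s_{k+1}-s_k|$ is uniformly summable as well. By (F2), $\operatorname{Lim}\|y_{k+m+l}-y_{k+m}\|^2$ does not depend on $m$. Also $\operatorname{Lim}\|y_{k+m}-q\|^2=\tau$ for all $m$. By polarization, the kernel
$$G(i,j):=\operatorname{Lim}\langle y_{k+i}-q,y_{k+j}-q\rangle$$
satisfies $G(i+1,j+1)=G(i,j)$. For finitely supported $\{t_m\}$, weak lower semicontinuity of the norm gives
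$$\Big\|\sum_mt_mb_m\Big\|^2\le\operatorname{Lim}\Big\|\sum_mt_m(y_{k+m}-q)\Big\|^2=\sum_{i,j}t_it_jG(i,j).$$
The claim follows from Lemma 2.5(b).

Finally, suppose that $U$ is affine, say $U(q+h)=q+U_0h$ with $U_0$ linear. By (7) and (10), for all $h\in\mathcal H_1$ and $t\in\mathbb R$,
$$t^2\|U_0h\|^2-2t\langle U_0h,b_{m+1}\rangle\le t^2\|h\|^2-2t\langle h,b_m\rangle.$$
Letting $t\to0$ from both sides gives $\langle U_0h,b_{m+1}\rangle=\langle h,b_m\rangle$. For $m\le i\le j$ it follows that
$$\langle U_0^{i-m}b_m,b_j\rangle=\langle b_m,b_{m+j-i}\rangle.$$
By (8), $\|U_0^{i-m}b_m-b_i\|\le\varepsilon_m$. Therefore
$$|\langle b_i,b_j\rangle|\le|\langle b_m,b_{m+j-i}\rangle|+\varepsilon_m\sup_l\|b_l\|.$$
Choose $m$ large and then use $b_l\rightharpoonup0$. This verifies the hypothesis of Lemma 2.5(a).

*Step 3: the contradiction.*

The functions $\varphi_m$ have a common Lipschitz constant $\Lambda$ on a ball containing all the points $y_k$ and $Sy_k$. Put
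$$c=\|b_0\|^2>0,\qquad\eta=\frac{c}{4+2\Lambda},\qquad\sigma_k=\sum_{i<k}e_i,\qquad\sigma=\operatorname{Lim}\sigma_k.$$
The set of pairs $(y,k)\in\mathcal I$ satisfying
$$\langle y_k-q,b_0\rangle>c-\eta,\qquad\big|\|y_k-q\|^2-\tau\big|<\eta,\qquad|\sigma_k-\sigma|<\eta \tag{11}$$
belongs to $\mathcal F$. Given $N$, property (F1) provides one chain $y$ and indices $k_1<\dots<k_N$ which all satisfy (11).

Inequality (7) holds at every point of $\mathcal H_1$, and in particular along this chain. Thus
$$\varphi_{m+1}(y_{k_i+m+1})\le\varphi_{m+1}(Sy_{k_i+m})+\Lambda e_{k_i+m}\le\varphi_m(y_{k_i+m})+\Lambda e_{k_i+m}.$$
Summing over $0\le m<k_N-k_i$, we obtain
$$\varphi_{k_N-k_i}(y_{k_N})\le\varphi_0(y_{k_i})+2\Lambda\eta.$$
By (10) and (11), this implies
$$\langle y_{k_N}-q,b_{k_N-k_i}\rangle\ge c-(2+\Lambda)\eta=\frac c2\qquad(i=1,\dots,N).$$
Consequently,
$$\frac c2\le\|y_{k_N}-q\|\,\Big\|\frac1N\sum_{i=1}^Nb_{k_N-k_i}\Big\|.$$
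The first factor is bounded independently of $N$, and the indices $k_N-k_i$ are distinct. For large $N$ this contradicts Step 2. $\square$

**Proof of Theorem 3.2.** Suppose that $S$ is not transient, and use the construction above.

In case (a), fix $p\in\Gamma$. By Lemma 3.6(a) and (F2), the vectors $Wy_k$ converge weakly to $a_0$ along $\mathcal F$, and
$$0\le\|Wy_k-p\|^2-\|UWy_k-p\|^2\le d_k(p)\to0$$
along $\mathcal F$. Lemma 2.4 gives a sequence $v_n\rightharpoonup a_0$ with $\|v_n-p\|-\|Uv_n-p\|\to0$. Then $v_n-Uv_n\to0$, so $a_0\in\operatorname{Fix}(U)$. This contradicts Lemma 3.6(b).

In case (b), Lemma 3.6(c) with $R=U$ shows that $\{a_m\}$ converges weakly. This contradicts Lemma 3.7.

Hence $S$ is transient, and Theorem 3.1 applies. $\square$

**Proof of Theorem 3.3.** Theorem 3.1 shows that (c) implies (a) and (b). Suppose that (c) fails. Then (b) fails by Lemma 3.6(c), with $R=S$, and Lemma 3.7. It remains to show that (a) fails.

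By Lemma 3.7 there are $w\notin\Gamma$ and $n_1<n_2<\cdots$ with $a_{n_j+1}\rightharpoonup w$. Take $x_0=w$ and define admissible weights by
$$\alpha_{n_j}=\frac1{j+1}\quad(j\ge1),\qquad\alpha_n=2^{-n-1}\quad\text{for all other }n.$$
Since $x_{n+1}=Sx_n+\alpha_n(w-Sx_n)$, relations (6) and (7) give
$$\varphi_{n+1}(x_{n+1})\le\varphi_n(x_n)+\alpha_nt_n,$$
where
$$t_n:=2\langle w-Sx_n,Sx_n-a_{n+1}\rangle+\alpha_n\|w-Sx_n\|^2.$$
Assume that $x_n\to p:=P_\Gamma w$. Then $Sx_n\to p$, the sequence $\{t_n\}$ is bounded, and $t_{n_j}\to-2\|w-p\|^2<0$. It follows that $\sum_n\alpha_nt_n=-\infty$. This is impossible because $\varphi_n\ge0$. $\square$

**Remark 3.8.**

(1) Transience is strictly weaker than the hypotheses of Theorem 1.1. On $\ell^2$, let
$$U(\xi_1,\xi_2,\dots)=(0,|\xi_1|,|\xi_2|,\dots).$$
This operator is nonexpansive and its orbits converge weakly to $0$, so Theorem 3.2(b) applies with any tame $T$ satisfying (H). It is not affine. Since it preserves norms, none of its powers is strongly quasi-nonexpansive.

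(2) Under (H), Theorem 3.2(b) also gives weak convergence of $z_{n+1}=Sz_n$ to a point of $\Gamma$. Unlike the scheme in [15], this one does not relax $U$.

(3) By Corollary 3.4, weak convergence of the orbits of $U$ cannot be replaced in Theorem 3.2(b) by any weaker condition on the nonexpansive operator $U$ alone.

**Example 3.9.** The implication (b) $\Rightarrow$ (a) of Theorem 3.3 fails for quasi-nonexpansive $U$. Take $\mathcal H_1=\mathcal H_2=\mathbb R$ and $A=T=I$. Let $Ux=-x$ if $x>\frac12$ or $-\frac12<x<0$, and let $Ux=0$ otherwise. Then $U$ is quasi-nonexpansive and $U^2=0$. Also $I-U$ is demiclosed at zero, because $|x-Ux|\ge|x|$. Nevertheless, the divergent sequence
$$x_n=\frac{(-1)^n}2+\frac1{2(n+1)}$$
satisfies (2) with the admissible weights $\alpha_n=(x_n+x_{n+1})/(1+x_n)$.

## 4. Other split problems deduced from the SCFP

### 4.1. The split variational inequality problem

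Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. For $f:\mathcal H_1\to\mathcal H_1$, let $\operatorname{VIP}(C,f)$ be the set of $x\in C$ such that $\langle f(x),z-x\rangle\ge0$ for all $z\in C$. Given also $g:\mathcal H_2\to\mathcal H_2$, we seek a point of
$$\Gamma=\{x\in\operatorname{VIP}(C,f):Ax\in\operatorname{VIP}(Q,g)\}.$$
Suppose that $f$ is $\beta$-inverse strongly monotone, that is, $\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^2$ with $\beta>0$. Then $P_C(I-\mu f)$ is nonexpansive for $0<\mu\le2\beta$, with fixed point set $\operatorname{VIP}(C,f)$. At $\mu=2\beta$ it need not be strongly quasi-nonexpansive. The next result includes this endpoint.

**Corollary 4.1.** *Let $f$ be $\beta$-inverse strongly monotone, let $g$ be monotone and $\kappa$-Lipschitz on $\mathcal H_2$, and suppose that $\Gamma\ne\emptyset$. Take $\mu\in\,]0,2\beta]$, $\lambda\in\,]0,1/\kappa[$ and $\gamma\in\,]0,1/L[$, and put*
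$$U=P_C(I-\mu f),\qquad V=P_Q(I-\lambda g),\qquad T=P_Q(I-\lambda gV).$$
*Then (2) converges strongly to $P_\Gamma x_0$ for every $x_0$ and every admissible $\{\alpha_n\}$ if and only if all orbits of $S$ converge weakly. This is the case whenever all orbits of $U$ converge weakly.*

We first check that $T$ is tame. The estimate reflects the interpretation of the extragradient method as an inexact proximal method [14].

**Lemma 4.2.** *The operator $T$ of Corollary 4.1 is tame, and $I-T$ is demiclosed at zero.*

**Proof.** For $y\in\mathcal H_2$, put
$$u=y-Ty,\qquad s=\|y-Vy\|,\qquad \nu=u-\lambda g(Vy).$$
Since $\|Ty-Vy\|\le\lambda\kappa s$, we have $s\le\|u\|/(1-\lambda\kappa)$. Note that
$$\nu=(y-\lambda g(y)-Vy)+\lambda(g(y)-g(Vy))+(Vy-Ty).$$
For $z\in Q$, the projection inequalities at $Ty$ and at $Vy$ give, in turn,
$$\langle\nu,z-Vy\rangle\le\langle\nu,Ty-Vy\rangle\le\lambda\langle g(y)-g(Vy),Ty-Vy\rangle\le s^2.$$
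Use primes for the same quantities at $y'$. The last estimate and the monotonicity of $g$ give $\langle u-u',Vy-Vy'\rangle\ge-s^2-s'^2$. Hence
$$\langle u-u',y-y'\rangle\ge-s^2-s'^2-(\|u\|+\|u'\|)(s+s'),$$
which proves tameness.

Now let $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$. Then $y_n-Vy_n\to0$. With $N_Q$ denoting the normal cone operator, the vectors
$$\lambda^{-1}(y_n-Vy_n)-g(y_n)+g(Vy_n)\in(g+N_Q)(Vy_n)$$
tend to zero. Since $g+N_Q$ is maximal monotone, $0\in(g+N_Q)y$. Therefore $Vy=y$ and $Ty=y$. $\square$

**Proof of Corollary 4.1.** By [13, Lemma 4.3], $T$ is quasi-nonexpansive with $\operatorname{Fix}(T)=\operatorname{VIP}(Q,g)$. Together with Lemma 4.2, this gives (H) and (N). Apply Theorems 3.2 and 3.3. $\square$

### 4.2. The split common null point problem

For maximal monotone operators $B_1$ on $\mathcal H_1$ and $B_2$ on $\mathcal H_2$, consider
$$\Gamma=\{x:0\in B_1x,\ 0\in B_2(Ax)\}.$$
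Write $J_\lambda^B=(I+\lambda B)^{-1}$ for $\lambda>0$. The reflected resolvent $2J_\lambda^B-I$ is nonexpansive, and its fixed points are the zeros of $B$. Our results allow it to replace the resolvent of $B_1$ in [13, Corollary 4.4] in the following case.

**Corollary 4.3.** *Let $B_1=\partial h$, where $h$ is proper, lower semicontinuous and convex, and suppose that $\partial h(p)=\{0\}$ for some $p$. Assume that $\Gamma\ne\emptyset$, $\lambda>0$ and $\gamma\in\,]0,2/L[$. For every $x_0$ and every admissible $\{\alpha_n\}$, the sequence*
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)(2J_\lambda^{B_1}-I)\big(x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\big)$$
*converges strongly to $P_\Gamma x_0$.*

**Proof.** This is (2) with $U=2J_\lambda^{B_1}-I$, $T=2J_\lambda^{B_2}-I$ and step size $\gamma/2$. By Theorem 3.2(b), it suffices to show that every orbit $v_n=U^nv_0$ converges weakly.

Put $z_n=J_\lambda^{B_1}v_n$ and $u_n=(v_n-z_n)/\lambda\in\partial h(z_n)$. These sequences are bounded, and
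$$4\lambda\langle u_n,z_n-p\rangle=\|v_n-p\|^2-\|v_{n+1}-p\|^2\to0.$$
Since $0\le h(z_n)-h(p)\le\langle u_n,z_n-p\rangle$, every weak cluster point of $\{z_n\}$ minimizes $h$. Moreover, for every $z$,
$$h(z)\ge h(p)+\langle u_n,z-p\rangle-\langle u_n,z_n-p\rangle.$$
So every weak cluster point of $\{u_n\}$ lies in $\partial h(p)=\{0\}$. Hence all weak cluster points of $v_n=z_n+\lambda u_n$ belong to $\operatorname{Fix}(U)$, and Opial's lemma applies. $\square$

**Remark 4.4.** The function $h(\xi)=\frac12\sum_jj\xi_j^2$ on $\ell^2$ satisfies $\partial h(0)=\{0\}$. Its reflected resolvent multiplies the $j$th unit vector by $(1-\lambda j)/(1+\lambda j)$, which tends to $-1$. It is therefore not strongly quasi-nonexpansive, and Theorem 1.1 does not cover this case.
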